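# A Maximum Principle and a Sharp Regularization Threshold for Kernel-Gated False Discovery Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure among hypotheses can increase the power of large-scale testing, and reproducing kernels are a convenient way to encode it. Perets and Mannor fit the null probability by penalized likelihood, keep the locations where the fit is small, and apply a marginal local FDR rule inside this gate. They state that the False Discovery Rate (FDR) is controlled whatever the quality of the spatial information. We determine how far this guarantee extends. We assume independent p-values, uniform nulls, a known average null proportion, and a known continuous, positive, strictly decreasing alternative density on $[0,1]$. Locations may repeat.

If the kernel satisfies the maximum principle, the rule controls the FDR in finite samples, with no slack and no sample splitting, once the penalty weight exceeds a constant times $\sqrt N\log N$. This order is optimal over such kernels. For continuous kernels on connected spaces, and for spectral kernels on graphs with at least three nodes, the maximum principle is also necessary. Without it, and with a diverging penalty weight that is $o(N)$, there are models in which the FDR tends to one. The kernels that fail include every continuous, stationary, strictly positive definite kernel in dimension two or more, and the diffusion kernel of every connected graph that is not complete.

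## 1 Introduction

Hypotheses tested together are often related by position, by a network or by a hierarchy. A procedure that learns where signals concentrate can make more discoveries. Since the assumed structure may be wrong, its error guarantee should not depend on that structure being right.

Perets and Mannor [1] learn the spatially varying null probability in a Reproducing Kernel Hilbert Space (RKHS). Their Rule 1 has two stages. It first keeps the hypotheses whose fitted null probability is at most the target level $q$. Within this *gate*, it then rejects as many as possible while keeping the average marginal local FDR at most $q$. Supplementary Section B of [1] asserts FDR control for any fit obtained by sample splitting, and an inflation of $O(1/N)$ without splitting.

That argument equates the posterior null probability inside the gate with the marginal one. But the gate selects locations, and locations carry information about which hypotheses are null. An adversarial gate would clearly break the rule. The open question is whether the gate *produced by the penalized likelihood* can do so, since the second stage never recalibrates it.

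We show that the answer depends on a classical property of the kernel. Let $\lambda$ be the weight of the RKHS penalty against the summed log-likelihood of $N$ p-values. In the model of Section 3 we prove three results.

1. If the kernel satisfies the maximum principle and $\lambda\ge C\sqrt N\log N$, then $\mathrm{FDR}\le q$ for every design and every null probability function. For any $\lambda$, the failing levels in a fixed compact range have measure $O(\log N/\lambda)$.
2. In two broad classes of kernels, every kernel without the maximum principle admits a model with $\mathrm{FDR}\to1$ when $1\ll\lambda\ll N$, even under sample splitting. This covers the Matérn kernels recommended in [1] and diffusion kernels on connected incomplete graphs.
3. Both orders in the first result, including the logarithms, are attained by the kernel of a two-level hierarchy.

Section 2 gives definitions and earlier work, and Section 3 fixes the model. Section 4 states the FDR guarantee and Section 5 the matching lower bounds. Section 6 treats the choice of kernel and penalty. All proofs are in the Supplementary Sections.

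## 2 Preliminaries, Related Works, and Positioning

**False discovery proportion (FDP)** is the fraction of rejections that are null, taken to be zero if there are none. The FDR is its expectation.

**Kernels** on a location space $\mathcal X$ are assumed strictly positive definite, with $K(x,x)\le1$. The RKHS is $\mathcal H_K$. For a finite $E\subset\mathcal X$, let $A=K_E^{-1}$ be the inverse Gram matrix. Put $c_{xy}=-A_{xy}$ for $x\ne y$, and $\kappa_x=\sum_yA_{xy}$. Then

$$v^\top Au=\sum_x\kappa_xv_xu_x+\sum_{\{x,y\}}c_{xy}(v_x-v_y)(u_x-u_y).\tag{1}$$

The minimum-norm interpolant of data $v$ on $E\setminus\{x\}$ has the value $\sum_yw_yv_y$ at $x$, where $w_y=c_{xy}/A_{xx}$.

**The maximum principle** holds if $c_{xy}\ge0$ and $\kappa_x\ge0$ for every finite $E$. Equivalently, interpolation weights are always nonnegative and sum to at most one. We then call $K$ a **Markov kernel**. We say that $K$ **overshoots** if some data in $[0,1]$, at least one of them zero, have an interpolant that exceeds $1$ somewhere.

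We use two standard matrix facts [2]. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Also, passing to a subset of $E$ replaces $A$ by a Schur complement, which preserves the condition $c\ge0$ and the joint condition $c,\kappa\ge0$.

### 2.1 Related Works and Positioning

**Local FDR rules.** The second stage of Rule 1 is the rule of Sun and Cai [3]. Efron [4] discusses why a pooled local FDR can mislead on a subclass. FDR smoothing [5] fits a spatial prior with a total variation penalty. Wadekar and Soloff [6] study the calibration of local FDR scores computed from p-values.

**Learned weights with guarantees.** AdaPT [7] masks the p-values, and cross-weighting [8] splits them into folds. SABHA [9] reuses the data and pays an inflation governed by Rademacher complexity. A later paper of Perets and Mannor [10] bounds the inflation of a plug-in mirror rule under additional stability assumptions. All of these estimate or bound the number of false discoveries after learning the weights.

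**Potential theory.** The maximum principle and the forms (1) go back to Beurling and Deny [11]; see [2] for matrices. Zhu, Ghahramani and Lafferty [12] use it to keep graph predictions in $[0,1]$. Nadler, Srebro and Zhou [13] show that Laplacian regularization degenerates in dimension two or more. Our Proposition 6.1(b) rests on the same dimensional obstruction.

**Positioning.** We analyze the estimator and rule of [1] unchanged. We know of no earlier characterization of the penalties under which such a gate is valid, or of the amount of regularization it requires. The proofs adapt second-moment arguments for stable algorithms [14, 15] and Chatterjee's coupling method for anti-concentration [16].

## 3 Problem Setup

### 3.1 The Spatially Varying Mixture Model

Hypothesis $i\le N$ has a fixed location $x_i\in\mathcal X$, a null indicator $Z_i$ and a p-value $p_i$. Locations may repeat. The pairs $(Z_i,p_i)$ are independent, with $P(Z_i=1)=\alpha_i:=\alpha^*(x_i)$ for an arbitrary function $\alpha^*:\mathcal X\to[0,1]$.

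Null p-values are uniform. Non-null p-values have a known density $f_1$ that is continuous, positive and strictly decreasing on $[0,1]$. Thus $p_i$ has density $h_{\alpha_i}$, where
$$h_a(p)=a+(1-a)f_1(p).$$
Set $B=\max\{f_1(0),1/f_1(1)\}$. Bounded densities are also assumed in the stability analysis of [1].

The average $\bar\alpha=N^{-1}\sum_i\alpha_i\in(0,1)$ is known. An **instance** is a choice of locations and of $\alpha^*$ with this average.

### 3.2 The Point-wise Fit and the Gate

Fix a boundary penalty $\lambda_{\rm b}\ge B$. The estimator of [1] is

$$\hat\alpha=\operatorname*{argmin}_{\alpha\in\bar\alpha+\mathcal H_K}\ \sum_{i=1}^N\ell(\alpha(x_i),p_i)+\lambda\|\alpha-\bar\alpha\|_{\mathcal H_K}^2,\tag{2}$$

where $\ell(a,p)=-\log h_a(p)+\lambda_{\rm b}\operatorname{dist}(a,[0,1])^2$, and $\ell=\infty$ if $h_a(p)\le0$. Write $\hat\alpha_i=\hat\alpha(x_i)$.

The score $s=\partial_a\ell$ is nondecreasing in $a$ and decreasing in $p$. For $a\in[0,1]$ it equals $(f_1(p)-1)/h_a(p)$. Since $h_{\alpha_i}=h_a+(a-\alpha_i)(f_1-1)$,

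$$E\,s(a,p_i)=(a-\alpha_i)I(a),\qquad I(a)=\int_0^1\frac{(f_1-1)^2}{h_a}>0.\tag{3}$$

The gate at level $t$ is $S(t)=\{i:\hat\alpha_i\le t\}$, and $M(t)=|S(t)|$. The marginal local FDR is $T(p)=\bar\alpha/h_{\bar\alpha}(p)$. **Rule 1** sorts $S(q)$ by p-value and rejects the longest initial segment on which the average of $T$ is at most $q$.

We call $(q,\bar\alpha)$ **admissible** if $T(0)<q<\bar\alpha$. When $q\le T(0)$, the rule almost surely rejects nothing.

## 4 FDR Control under the Maximum Principle

For a Markov kernel, the optimality conditions of (2) constrain every gate.

**Proposition 4.1 (Gate Inequality).** *If $K$ is Markov and $0\le t<\bar\alpha$, then for all p-values and all $\lambda>0$,*
$$\sum_{i\in S(t)}s(t,p_i)\ge0 .$$

Thus the maximum likelihood estimate of the null proportion, computed from a nonempty gate alone, is at most $t$. The proof is in Supplementary Section A. The gate is selected using these same p-values, and the next theorem bounds the effect of that selection.

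**Theorem 4.2 (Finite-Sample FDR Control).** *Let $T(0)<q_0\le q_1<\bar\alpha$. There are $\gamma,C>0$, depending only on $f_1,\lambda_{\rm b},\bar\alpha,q_0,q_1$, such that for every Markov kernel, every $N\ge2$, every $\lambda>0$ and every instance,*
$$\sup_{q\in[q_0,q_1]}P(\mathrm{FDP}_q>q-\gamma)\le\frac{C\sqrt N\log N}{\lambda},\qquad\int_{q_0}^{q_1}P(\mathrm{FDP}_q>q-\gamma)\,dq\le\frac{C\log N}{\lambda}.\tag{4}$$
*Consequently:*

*(a) If $\lambda\ge(C/\gamma)\sqrt N\log N$, then $\mathrm{FDR}_q\le q$ for every $q\in[q_0,q_1]$.*

*(b) For any $\lambda$, the set $\{q\in[q_0,q_1]:\mathrm{FDR}_q>q\}$ has measure at most $(C/\gamma)\log N/\lambda$.*

The proof is in Supplementary Section B. No smoothness of $\alpha^*$ is needed, and the constants do not depend on the kernel or the design.

## 5 Lower Bounds

### 5.1 The Maximum Principle Is Necessary

Call $K$ **regular** in either of two cases:

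- $K$ is continuous on a connected space with more than one point.
- $\mathcal X$ is finite with at least three points, and $K$ has constant row sums. This includes spectral graph kernels, meaning functions of the combinatorial Laplacian.

**Theorem 5.1 (Failure without the Maximum Principle).** *Fix $q\in(0,1)$. Suppose that either*

*(i) $K$ is regular and not Markov, and $\bar\alpha>q$ is sufficiently close to $q$; or*

*(ii) $K$ overshoots, and $(q,\bar\alpha)$ is any admissible pair.*

*Then there are $\lambda_0,c>0$ with the following property. For every sequence $\lambda_N\to\infty$ with $\lambda_N\le\lambda_0N$, there are instances on which, with probability tending to one, Rule 1 makes at least $c\lambda_N$ rejections and all of them are false.*

*This remains true if half of the data are used for fitting and the other half for testing. If $K$ is continuous on an open subset of $\mathbb R^d$, the locations can be taken distinct.*

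The construction (Supplementary Section C) puts a small group of nulls where interpolation from the other locations pushes the fit below $q$. Together with Theorem 4.2, it gives a dichotomy.

**Corollary 5.2.** *Let $K$ be regular, $q\in(0,1)$, and $\sqrt N\log N\ll\lambda_N\ll N$. If $K$ is Markov, then for each admissible $\bar\alpha$ the worst-case FDR over instances is at most $q$ for all large $N$. Otherwise, for some admissible $\bar\alpha$ it tends to $1$.*

### 5.2 The Regularization Threshold Is Sharp

Consider a hub $0$ with leaves $1,2,\dots$, and the kernel
$$K^\star(x,y)=\tfrac12+\tfrac12\mathbf 1\{x=y\ne0\}.$$
Its squared norm is $2u_0^2+2\sum_k(u_k-u_0)^2$, so it is Markov.

**Theorem 5.3 (Failure below the Threshold).** *Let $K=K^\star$ and $T(0)<q_0\le q_1<\bar\alpha$. There is $c>0$ such that the following holds. Let $\lambda_N=o(\sqrt N\log N)$, and let $Q_N\subset[q_0,q_1]$ be any nonempty interval of length at most $c\log N/\lambda_N$. Then there are instances with*
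$$\inf_{q\in Q_N}\mathrm{FDR}_q\to1 .$$

Taking $Q_N$ to be a point shows that Theorem 4.2(a) has the optimal order. Taking it as long as allowed shows the same for Theorem 4.2(b) in the range $\log N\lesssim\lambda\ll\sqrt N\log N$. The proof is in Supplementary Section D.

## 6 Practical Considerations

**Kernel Choice.** The next proposition classifies the common kernels. Its proof is in Supplementary Section E.

**Proposition 6.1.**

*(a) The regularized Laplacian kernel $(\mathrm{Id}+\beta L)^{-1}$ of any finite graph with nonnegative weights is Markov. So is $e^{-\beta|x-y|}$ on the line. Here $\beta>0$.*

*(b) The following kernels overshoot: every continuous stationary kernel on $\mathbb R^d$ with $d\ge2$; every continuous isometry-invariant kernel on the hyperbolic plane; and, on the line, the Gaussian kernel and the Matérn kernels with $\nu>1/2$.*

*(c) The diffusion kernel $e^{-\beta L}$ of a connected graph that is not complete is regular and not Markov, for every $\beta>0$.*

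In particular, the Matérn condition $\nu>d/2$ recommended in [1] always gives a kernel that overshoots. On graphs, replacing the diffusion kernel by the regularized Laplacian kernel makes Theorem 4.2 available.

**Hyperparameter Selection.** The objective in the main text of [1] has $\lambda=\lambda_{\rm reg}$, while its stability analysis has $\lambda=N\lambda_{\rm reg}$. For fixed $\lambda_{\rm reg}$, these two conventions lie on opposite sides of the threshold.

Because (4) bounds a probability, it also permits cross-validation. Take a fixed list of Markov kernels and penalties $(K_k,\lambda_k)$ with $\sum_k1/\lambda_k\le\gamma/(C\sqrt N\log N)$. By a union bound, every data-driven choice from the list has $\mathrm{FDR}_q\le q$.

## 7 Conclusions and Limitations

For the gated rule, the kernel affects validity as well as power. Among regular kernels, with $\sqrt N\log N\ll\lambda\ll N$, the maximum principle is exactly the condition for FDR control under arbitrary spatial structure. Over Markov kernels, the required penalty has order $\sqrt N\log N$.

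**Limitations.** **First**, we assume independence and a known, bounded $f_1$, and the constants are not optimized. **Second**, the examples on graphs place many hypotheses at one node. For diffusion kernels in general, failure is proved only for $\bar\alpha$ near $q$. **Third**, the threshold is a worst case over Markov kernels, and a particular kernel may need less. **Fourth**, the mirror rule of [1] (Rule 2) is not treated.

## A Proof of the Gate Inequality and Properties of the Fit

Let $E$ be the set of observed locations, $A=K_E^{-1}$, and $u=\bar\alpha-\hat\alpha$ on $E$. By the representer theorem the penalty is $\lambda u^\top Au$, so

$$2\lambda(Au)_x=\sum_{i:x_i=x}s(\hat\alpha_i,p_i).\tag{5}$$

*Proof of Proposition 4.1.* Let $v$ be the indicator of $\{x:u_x\ge\bar\alpha-t\}$. Every term of (1) is nonnegative. By (5) and the monotonicity of $s$,
$$0\le2\lambda v^\top Au=\sum_{i\in S(t)}s(\hat\alpha_i,p_i)\le\sum_{i\in S(t)}s(t,p_i).\qquad\square$$

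**Lemma A.1.** *Let $K$ be Markov. There is $C_0=C_0(B,\lambda_{\rm b})$ such that, with $\varepsilon=C_0/\lambda$:*

*(i) All $\hat\alpha_i$ lie in $J=[-1/(2\lambda_{\rm b}),\,1+1/(2\lambda_{\rm b})]$. On $J\times[0,1]$ we have $1/(2B)\le h_a(p)\le2B$ and $|s|\le C_0$, and $s$ is $C_0$-Lipschitz in $a$.*

*(ii) Changing one p-value moves every $\hat\alpha_i$ by at most $\varepsilon$.*

*(iii) There are nonrandom $G_{ij}\in[0,1/(2\lambda)]$ with $\bar\alpha-\hat\alpha_i\le3C_0\sum_jG_{ij}$. If $p'\le p$ coordinatewise and $\hat\alpha'$ is the fit to $p'$, then*
$$\hat\alpha_i-\hat\alpha'_i\ge\sum_jG_{ij}\,[s(\hat\alpha_j,p'_j)-s(\hat\alpha_j,p_j)]\ge0 .$$

*(iv) For $t<\bar\alpha$, we have $t-\min_i\hat\alpha_i\le\varepsilon M(t)$.*

*Proof.* (i) Suppose the smallest fitted value is $a<0$, attained at $x$. Then $(Au)_x\ge0$ by (1), so $s(a,p_i)\ge0$ for some $i$. This reads $2\lambda_{\rm b}|a|\le(f_1(p_i)-1)/h_a(p_i)$, and the right side is at most $1$. Likewise, a largest value $a>1$ satisfies $2\lambda_{\rm b}(a-1)\le(1-f_1(p_i))/h_a(p_i)\le1$ for some $i$. The bounds on $h$ follow from $\lambda_{\rm b}\ge B$, and they give the bounds on $s$.

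(ii) For diagonal $D\ge0$, the matrix $G_D=(2\lambda A+D)^{-1}$ is nonnegative. The resolvent identity shows that its entries decrease as $D$ increases. They are therefore at most those of $K_E/(2\lambda)$, hence at most $1/(2\lambda)$.

Let $n_x$ be the number of hypotheses at $x$. Subtracting (5) for two data sets gives
$$\hat\alpha-\hat\alpha'=G_Db,\qquad b_x=\sum_{j:x_j=x}[s(\hat\alpha_j,p'_j)-s(\hat\alpha_j,p_j)],$$
where $D_x\in[0,C_0n_x]$ is a sum of difference quotients of $s$. If one p-value changes, then $\|b\|_1\le2C_0$.

(iii) Let $G_{ij}$ be the $(x_i,x_j)$ entry of $G_{\bar D}$, where $\bar D_x=C_0n_x$. If $p'\le p$, then $b\ge0$ and $G_Db\ge G_{\bar D}b$. Also, (5) and $u\le2$ give $((2\lambda A+\bar D)u)_x\le3C_0n_x$. Multiplying by $G_{\bar D}$ gives the first claim.

(iv) Let $v=(t-\hat\alpha)_+=(u-(\bar\alpha-t))_+$. Since $K(x,x)\le1$, we have $\|v\|_\infty^2\le v^\top Av$. Termwise comparison in (1) gives $v^\top Av\le v^\top Au$. By (5), $2\lambda v^\top Au\le C_0\|v\|_\infty M(t)$. $\square$

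## B Proof of Finite-Sample FDR Control

We prove Theorem 4.2 in five steps. Constants depend only on the quantities listed there.

**Step 1: Reduction to an average over the gate.** Let $m(\tau)=\int_0^\tau f_1/h_{\bar\alpha}$. Direct integration gives
$$E[(Z_i-T(p_i))\mathbf 1\{p_i\le\tau\}]=(\alpha_i-\bar\alpha)\,m(\tau).\tag{6}$$

Define $\tau_0\in(0,1)$ by $T(\tau_0)=q_0$, and set
$$\gamma=\tfrac13\min\{q_0,\ (\bar\alpha-q_1)m(\tau_0)\}.$$
Fix a grid $\tau_0<\tau_1<\dots<\tau_r=1$ of mesh at most $\gamma/B$. For $0\le l<r$, let
$$\zeta_i^l=\gamma+(Z_i-T(p_i))\mathbf 1\{p_i\le\tau_l\}+\mathbf 1\{\tau_l<p_i\le\tau_{l+1}\}+\frac{m(\tau_l)}{I(q)}\,s(q,p_i).$$
These variables are uniformly bounded. By (3) and (6), the unknown $\alpha_i$ cancels:
$$E\zeta_i^l\le2\gamma+(q-\bar\alpha)m(\tau_l)\le-\gamma .$$

Rule 1 rejects every member of the gate with $T(p_i)\le q$. So, almost surely, its rejection set is $R=\{i\in S(q):p_i\le\tau\}$ for some $\tau\in[\tau_0,1]$.

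If $\mathrm{FDP}_q>q-\gamma$, then $R\neq\emptyset$ and $\sum_{i\in R}(Z_i-T(p_i)+\gamma)>0$. Choose $l$ with $\tau\in[\tau_l,\tau_{l+1}]$. Proposition 4.1 then gives $\sum_{i\in S(q)}\zeta_i^l>0$. Hence
$$\sum_ig_i(\zeta_i^l-E\zeta_i^l)>\gamma,\qquad g_i=\frac{\mathbf 1\{\hat\alpha_i\le q\}}{1\vee M(q)}.\tag{7}$$

**Step 2: A second-moment bound.** Define
$$W(t)=\frac{\mathbf 1\{M(t)>0\}}{1\vee M(t)},\qquad Y(t)=\frac{M(t+\varepsilon)-M(t-\varepsilon)}{1\vee M(t+\varepsilon)}.$$
Let $\xi_i$ be a centered function of $(Z_i,p_i)$ with $|\xi_i|\le1$. We claim that
$$E\Big(\sum_ig_i\xi_i\Big)^2\le EW(q)+4EY(q).\tag{8}$$

The diagonal terms contribute at most $EW(q)$. For $i\ne j$, compute $g'$ after replacing $p_i$ by an independent copy. Then $\xi_i$ is independent of $\xi_jg'_ig'_j$, and $g_ig_j$ and $g'_ig'_j$ have equal means. Therefore
$$E\,\xi_i\xi_jg_ig_j\le E|g_ig_j-g'_ig'_j|=2E(g_ig_j-g'_ig'_j)_+ .$$
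By Lemma A.1(ii), both $g_k$ and $g'_k$ are at least
$$g_k^-=\frac{\mathbf 1\{\hat\alpha_k\le q-\varepsilon\}}{1\vee M(q+\varepsilon)}.$$
The off-diagonal terms thus sum to at most
$$2E\Big[\Big(\sum_kg_k\Big)^2-\Big(\sum_kg_k^-\Big)^2\Big]\le4E\sum_k(g_k-g_k^-)\le4EY(q).$$
This proves (8).

Applying Markov's inequality to the square in (7), for each of the $r$ values of $l$, gives
$$P(\mathrm{FDP}_q>q-\gamma)\le C\,[EW(q)+EY(q)].\tag{9}$$

**Step 3: Integration over the level.** Let $H(k)=\sum_{j\le k}1/j$ and $a_{\min}=\min_i\hat\alpha_i$. We have
$$Y(t)\le H(M(t+\varepsilon))-H(M(t-\varepsilon)),$$
and the right side integrates over $\mathbb R$ to $2\varepsilon H(N)$. Lemma A.1(iv) gives
$$W(q)\le\sum_{k=0}^N\frac{\mathbf 1\{k\varepsilon\le q-a_{\min}<(k+1)\varepsilon\}}{1\vee k},\tag{10}$$
whose integral is at most $\varepsilon(1+H(N))$. With (9), this proves the second bound in (4).

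**Step 4: A coupling that lowers the fit.** For the first bound we may assume $\lambda\ge C'\sqrt N\log N$ with $C'$ as large as needed, since otherwise it is trivial. Put $q_2=(q_1+\bar\alpha)/2$. We may then assume $q_1+\varepsilon\le q_2$.

By Lemma A.1(iii), every $i$ with $\hat\alpha_i\le q_2$ belongs to the nonrandom set
$$\mathcal I=\Big\{i:\sum_jG_{ij}\ge\mu_0\Big\},\qquad\mu_0=\frac{\bar\alpha-q_2}{3C_0}.$$
Let $\mathcal G$ be the event that $\sum_jG_{ij}\mathbf 1\{p_j>2/3\}\ge\mu_0/(6B)$ for all $i\in\mathcal I$. Each such sum has mean at least $\mu_0/(3B)$ and independent terms in $[0,1/(2\lambda)]$. Chernoff's bound gives $P(\mathcal G^c)\le Ne^{-c\lambda}\le C/\lambda$.

Form $p'$ as follows. Independently for each $j$ with $p_j>2/3$, replace $p_j$ by $p_j-2/3$ with probability $\rho=C_1/\lambda$. The constant $C_1$ is chosen below, and $\rho\le1$ for large $C'$. Each marginal density changes by a relative amount of at most $\rho B^2$. The Kullback–Leibler divergence between the product laws is therefore at most $N\rho^2B^4$. By Pinsker's inequality, their total variation distance satisfies
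$$\delta\le C\sqrt N/\lambda .$$

The derivative of $s$ with respect to the value $f_1(p)$ is $h_a(p)^{-2}$. So each replacement raises $s(\hat\alpha_j,\cdot)$ by at least $b_0=(f_1(1/3)-f_1(2/3))/(2B)^2$. By Lemma A.1(iii), no fitted value increases, and
$$\hat\alpha_i-\hat\alpha_i'\ge b_0X_i,\qquad X_i=\sum_jG_{ij}\mathbf 1\{j\text{ is replaced}\}.$$

Given $p\in\mathcal G$ and $i\in\mathcal I$, the variable $X_i$ has mean $\mu\ge\rho\mu_0/(6B)$ and variance at most $\mu/(2\lambda)$. Hence $P(X_i<\mu/2\mid p)\le2/(\lambda\mu)$. For $C_1$ large enough,
$$P(\hat\alpha_i'\le\hat\alpha_i-2\varepsilon\mid p)\ge\tfrac12 .\tag{11}$$

**Step 5: A fixed level.** Fix $t\le q_1$. Write $M_\pm=M(t\pm\varepsilon)$, and let $M'_-\ge M_-$ be the size of the gate at level $t-\varepsilon$ under $p'$.

Among the $M_+-M_-$ indices with $\hat\alpha_i\in(t-\varepsilon,t+\varepsilon]$, let $n'$ be the number whose fit drops by at least $2\varepsilon$. Then $M'_-\ge M_-+n'$, so
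$$H(M'_-)-H(M_-)\ge n'/(1\vee M_+).$$
Taking expectations and using (11),
$$\tfrac12E[\mathbf 1_{\mathcal G}Y(t)]\le EH(M'_-)-EH(M_-)\le\delta H(N).$$
In the same way,
$$\tfrac12P(\mathcal G,\ t-\varepsilon<a_{\min}\le t+\varepsilon)\le P(M'_->0)-P(M_->0)\le\delta .$$

Use the first inequality at $t=q$. Use the second at $t=q-k\varepsilon$ in each term of (10). Together with the bound on $P(\mathcal G^c)$, they show that $EY(q)$ and $EW(q)$ are at most $C\sqrt N\log N/\lambda$. By (9), this proves the first bound in (4).

Finally, $\mathrm{FDR}_q\le q-\gamma+P(\mathrm{FDP}_q>q-\gamma)$. This gives (a), and Markov's inequality in $q$ gives (b). $\square$

## C Proof of Failure without the Maximum Principle

We prove Theorem 5.1. A *witness* consists of distinct points $y_0,\dots,y_r$ and numbers $u_1,\dots,u_r$ such that:

- each $u_j$ lies in $(\bar\alpha-1,\bar\alpha-q)$;
- some $u_j$ is positive and some is negative;
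- the interpolated value $u_0=\sum_jw_ju_j$ at $y_0$ lies in $(\bar\alpha-q,\bar\alpha)$.

**Step 1: A witness from an overshoot.** Scale the overshooting data so that the interpolated value is slightly above $\bar\alpha-q$ while all data remain below $\bar\alpha-q$. Then lower one zero datum slightly. This works for every admissible pair.

**Step 2: A witness from a negative weight.** Suppose some inverse Gram matrix has a positive off-diagonal entry. Every larger set then has one too, so we may take $r\ge2$ and $w_1<0$.

Put $v_1=-1$ and $v_j=\iota$ for $j\ge2$. Choose $\iota>0$ so small that $v_0:=\sum_jw_jv_j>2\iota$. Then $u=\tfrac32(\bar\alpha-q)v/v_0$ is a witness whenever $\bar\alpha-q$ is small enough. Such pairs are admissible because $f_1(0)>1$.

**Step 3: Steps 1 and 2 cover all regular non-Markov kernels.** In the finite case, $K_{\mathcal X}^{-1}$ has positive row sums. It must therefore have a positive off-diagonal entry, or else $K$ would be Markov.

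In the connected case, suppose that $c_{xy}\ge0$ for all finite sets. Then some row sum is negative. So the interpolant $\phi$ of the constant $1$ on some finite set $F$ takes a value $\phi(z)=1+2\eta$ with $\eta>0$. By connectedness, infinitely many points satisfy $1<\phi<1+\eta$. Let $E$ consist of $F$, $z$ and $n>\|\phi\|_{\mathcal H_K}/\eta$ of these points.

Let $\Omega$ be the set of maximizers of $\phi$ on $E$. It is disjoint from $F$, so for $x\in\Omega$,
$$0=(A\phi)_x=\kappa_x\phi(x)+\sum_yc_{xy}(\phi(x)-\phi(y)).$$
Thus $\kappa_x\le0$ on $\Omega$. If $\kappa_x=0$ throughout $\Omega$, then $c_{xy}=0$ for $x\in\Omega$ and $y\notin\Omega$. By (1) we would have $\mathbf 1_\Omega^\top A\mathbf 1_\Omega=0$, which is impossible.

So some $x\in\Omega$ has $\kappa_x<0$. Since $\phi(x)\le\|\phi\|_{\mathcal H_K}<n\eta$, one of the $n$ added points $y$ has $c_{xy}<|\kappa_x|$. The interpolation weights at $x$, other than $w_y$, sum to
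$$(A_{xx}-\kappa_x-c_{xy})/A_{xx}>1 .$$
The data equal to $0$ at $y$ and to $1$ elsewhere on $E\setminus\{x\}$ therefore overshoot.

**Step 4: The instances.** Given a witness, choose $\pi_j>0$ with $\sum_{j\ge1}\pi_j=1$ and $\sum_{j\ge1}\pi_ju_j=0$.

Place $n_0=\lfloor\eta_0\lambda\rfloor$ hypotheses at $y_0$, with $\alpha^*(y_0)=1$ and $\eta_0\in(0,1]$ to be chosen. Place $n_j=\pi_j(N-n_0)+O(1)$ hypotheses at $y_j$, with $\alpha^*(y_j)=\bar\alpha-u_j-\delta_N$. The shift $\delta_N=O(\lambda_0)+o(1)$ makes the average exactly $\bar\alpha$.

**Step 5: Locating the fit.** Regard (2) as a convex function of $a_j=\alpha(y_j)$. Consider the box
$$|a_0-(\bar\alpha-u_0)|\le d_0,\qquad|a_j-(\bar\alpha-u_j)|\le d_1\quad(j\ge1).$$
Choose $d_0,d_1>0$ so that it lies in $(0,q)\times(q,1)^r$ and $d_1\sum_j|w_j|\le d_0/2$.

On a face where $a_j$ is extreme, with $j\ge1$, (3) and the law of large numbers show that the partial derivative is
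$$n_j[(a_j-\alpha^*(y_j))I(a_j)+o_P(1)]+O(\lambda),$$
uniformly on the face. For small $\lambda_0$, the outward derivative is positive with probability tending to one.

On a face where $a_0$ is extreme, the partial derivative is
$$2\lambda A_{00}\Big[(a_0-\bar\alpha)-\sum_jw_j(a_j-\bar\alpha)\Big]+O(n_0).$$
The bracket has the outward sign and magnitude at least $d_0/2$. For small $\eta_0$, the outward derivative is again positive.

The minimizer over the box is therefore interior, and by convexity it is the global minimizer. With probability tending to one, the gate consists exactly of the $n_0$ nulls at $y_0$. Rule 1 rejects all of those with $p_i\le T^{-1}(q)$, and they number $(T^{-1}(q)+o_P(1))n_0$. The same argument applies when the hypotheses at each $y_j$ are split evenly between fitting and testing.

**Step 6: Distinct locations.** The vector of fitted values is characterized by $2\lambda(\bar\alpha\mathbf 1-a)=\mathbf K\,s(a,p)$, where $\mathbf K$ is the $N\times N$ Gram matrix. On the event of Step 5, this equation is smooth near its solution. Its Jacobian is, up to sign, $2\lambda\,\mathrm{Id}+\mathbf KD$ with $D\ge0$ diagonal, which is invertible.

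By the implicit function theorem, the gate is unchanged under sufficiently small moves of the locations. For each $N$, move them to distinct points, keeping each $\alpha_i$, by so little that the exceptional probability grows by at most $1/N$. $\square$

## D Proof of Failure below the Threshold

We prove Theorem 5.3. The hub will be held just outside the gate, while some small null leaf enters it by chance.

**Step 1: The instances.** Let $\tau=T^{-1}(q_0)$. Since $q_0<\bar\alpha$, we have $s_0:=(f_1(\tau)-1)/(2B)>0$. Let $m=\lfloor\log N/(8\log(1/\tau))\rfloor$. Choose $c>0$ so that $3c\log N\le ms_0/4$ for large $N$. Put
$$\delta=\min\Big\{\frac{c\log N}{\lambda},\frac{\bar\alpha-q_1}{2}\Big\},\quad a=\sup Q_N+\delta,\quad\pi=\frac{1-\bar\alpha}{2},\quad b=\frac{\bar\alpha-\pi a}{1-\pi}.$$
Then $\delta\sqrt N\to\infty$, and $b$ stays in a compact subset of $(\bar\alpha,1)$. Distribute the hypotheses as follows.

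- The hub has $n_0=\lfloor\pi N\rfloor$ hypotheses, with $\alpha^*(0)=a-4\lambda(\bar\alpha+b-2a)/(n_0I(a))$.
- Each of $\lfloor N^{1/4}\rfloor$ small leaves has $m$ hypotheses, with $\alpha^*=1$.
- A further leaf, numbered $1$, has all remaining hypotheses. Its value $\alpha^*(1)=b+O((\lambda+N^{1/3})/N)$ makes the average exactly $\bar\alpha$.

All these probabilities lie in $[0,1]$ for large $N$.

**Step 2: Position of the hub.** For $K^\star$, equation (5) at a leaf $k$ and the sum of (5) over all locations read
$$4\lambda(\hat\alpha(0)-\hat\alpha(k))=\sum_{x_i=k}s(\hat\alpha_i,p_i),\qquad4\lambda(\bar\alpha-\hat\alpha(0))=\sum_{i=1}^Ns(\hat\alpha_i,p_i).\tag{12}$$

On $J$, the slope of $s(\cdot,p)$ is at least $(f_1(p)-1)^2/(2B)^2$. With probability tending to one, the score sums at the hub and at leaf $1$ therefore have slope at least a constant times $N$.

The score sum at leaf $1$ is $O_P(\sqrt N)$ at $\alpha^*(1)$ by (3), and $O(\lambda)$ at $\hat\alpha(1)$ by (12). Hence $\hat\alpha(1)=b+O_P(N^{-1/2}\log N)$.

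Define
$$\Psi(t)=\sum_{x_i=0}s(t,p_i)-4\lambda(\bar\alpha+b-2t).$$
By (12),
$$\Psi(\hat\alpha(0))=4\lambda(\hat\alpha(1)-b)+O(mN^{1/4})=O_P(N^{1/3}).$$
By (3) and the choice of $\alpha^*(0)$, the variable $\Psi(a)$ has mean zero and variance $O(N)$. It follows that $\hat\alpha(0)=a+O_P(N^{-1/2})$.

With probability tending to one, we thus have $|\hat\alpha(0)-a|<\delta$ and $\hat\alpha(1)>q_1$. For every $q\in Q_N$, the gate then contains only hypotheses from small leaves, all of which are null.

**Step 3: A small leaf is rejected.** Since $\tau^m\ge N^{-1/8}$, with probability tending to one some small leaf $k$ has all its p-values at most $\tau$. If $\hat\alpha(k)<0$, this leaf lies in every gate. Otherwise each of its scores is at least $s_0$, and (12) gives
$$\hat\alpha(k)\le\hat\alpha(0)-\frac{ms_0}{4\lambda}\le\inf Q_N+\frac{3c\log N}{\lambda}-\frac{ms_0}{4\lambda}\le\inf Q_N .$$
Its hypotheses have $T(p_i)\le q_0$, so they are rejected. Hence $\mathrm{FDP}_q=1$ for all $q\in Q_N$, with probability tending to one. $\square$

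## E Proof of the Kernel Classification

We prove Proposition 6.1.

**Part (a).** The matrix $\mathrm{Id}+\beta L$ has nonpositive off-diagonal entries and unit row sums.

For the exponential kernel on ordered points, the inverse Gram matrix is tridiagonal. Neighbors with correlation $\rho$ have $c_{xy}=\rho/(1-\rho^2)$. The row sum is $1-\sum\rho/(1+\rho)$, taken over at most two neighbors, and so it is positive.

**Part (b), Step 1: A criterion.** Let $K$ be continuous on an open subset of $\mathbb R^d$. Suppose that the $C^1$ members of $\mathcal H_K$ are dense in it, and that their gradients at some point $z$ span $\mathbb R^d$. If $d=1$, suppose also that $\|K(\cdot,x)-K(\cdot,x')\|^2=o(|x-x'|)$ uniformly near $z$. We show that $K$ overshoots.

Point evaluations are linearly independent on a dense subspace. So, on the $C^1$ members, evaluation at some $y\ne z$ is not a combination of the partial derivatives at $z$. Hence there are $C^1$ functions $\psi_1,\dots,\psi_d\in\mathcal H_K$ that vanish at $y$ and whose gradients at $z$ form the standard basis. Take also $\psi_0\in\mathcal H_K$ with $\psi_0(y)=0$ and $\psi_0(z)=1$. On a small closed cube around $z$ that avoids $y$,
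$$|\psi_0-1|\le\tfrac14,\qquad\sum_{k=1}^d(\psi_k(x)-\psi_k(x'))^2\ge\tfrac14|x-x'|^2 .$$

Let $\Gamma$ be a grid of mesh $r$ in this cube. Let $A$ be the $\Gamma\times\Gamma$ block of $K_{\Gamma\cup\{y\}}^{-1}$, and define $c$ and $\kappa$ from this block. Identity (1) still holds. Since $\psi_k(y)=0$, we have $\psi_k^\top A\psi_k\le\|\psi_k\|^2_{\mathcal H_K}$.

Suppose that $K$ does not overshoot. At $x\in\Gamma$, interpolate the data equal to $1$ at the grid points $x'$ with $c_{xx'}>0$, and to $0$ at the others and at $y$. This gives $\sum_{x'}c_{xx'}^+\le A_{xx}$, that is, $\kappa_x\ge\sum_{x'}c^-_{xx'}$. With $\kappa=\sum_x\kappa_x$, we obtain $\sum_{\{x,x'\}}c^-_{xx'}\le\kappa/2$.

Applying (1) to $\psi_0$ gives $(\tfrac9{16}-\tfrac18)\kappa\le\|\psi_0\|_{\mathcal H_K}^2$. So $\kappa=O(1)$ as $r\to0$. Applying (1) to $\psi_1,\dots,\psi_d$ and summing then gives $r^2\sum_{\{x,x'\}}c^+_{xx'}=O(1)$. Therefore
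$$\operatorname{tr}A=\kappa+2\sum_{\{x,x'\}}c_{xx'}=O(r^{-2}).$$

On the other hand, $1/A_{xx}$ is the squared distance from $K(\cdot,x)$ to the span of the other kernel sections. Comparison with a grid neighbor shows that it is uniformly $o(1)$, and $o(r)$ if $d=1$. Since $|\Gamma|\asymp r^{-d}$, we get $r^2\operatorname{tr}A\to\infty$, a contradiction.

**Part (b), Step 2: The listed kernels.** For a continuous stationary kernel, translations act unitarily and strongly continuously on $\mathcal H_K$. Mollification therefore gives a dense, translation-invariant space of smooth members. If their gradients at a point did not span $\mathbb R^d$, every member would be constant along some fixed direction. This contradicts strict positive definiteness.

On the hyperbolic plane, viewed as the unit disc, mollify over the isometry group instead. Some smooth member has a nonzero gradient at some point, and its rotations about that point give spanning gradients.

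On the line, the Gaussian kernel and the Matérn kernels with $\nu>1/2$ satisfy $K(0,0)-K(0,r)=o(r)$, which is the extra condition.

**Part (c).** The graph has at least three nodes and $e^{-\beta L}\mathbf 1=\mathbf 1$, so the kernel is regular. Suppose it is Markov. For large $t$ we can then write $e^{\beta L}=t(\mathrm{Id}-P)$, where $P$ is symmetric and nonnegative with spectrum in $[0,1)$. The matrix $P$ is irreducible, because all entries of $e^{-\beta L}$ are positive on a connected graph. Taking logarithms,
$$\beta L=(\log t)\,\mathrm{Id}-\sum_{k\ge1}P^k/k .$$
Every off-diagonal entry of $L$ is therefore strictly negative. The graph would be complete, a contradiction. $\square$
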